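# AN ELEMENTARY PROOF OF THE LAW OF THE ITERATED LOGARITHM FOR A CONSTANT-GAIN LINEAR STOCHASTIC GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite horizon functional law of the iterated logarithm of Joslin and Heunis for the recursion $\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\varepsilon[a_{n+1}-(\theta^\varepsilon_n)'X_{n+1}]X_{n+1}$, as $\varepsilon\searrow0$. As in their work, the data are geometrically L-mixing, their means and covariances obey averaging conditions, and the limiting covariance is positive definite. Neither stationarity nor boundedness is assumed, and one of the original hypotheses is dropped. The proof uses only textbook tools, with no strong invariance principle and no multivariate or functional normal approximation. We also correct a factor $\sqrt2$ in the published description of the limit set.

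**Key words.** stochastic gradient algorithm, L-mixing, law of the iterated logarithm, cluster set

**AMS subject classifications.** 60F15, 60F17, 93E10

## 1. Introduction.

Given real random variables $a_n$ and random $d$-vectors $X_n$, the linear stochastic gradient algorithm with gain $\varepsilon\in(0,1]$ and nonrandom starting point $\theta_*$ is

$$\theta^\varepsilon_{n+1}=\theta^\varepsilon_n+\varepsilon\,[a_{n+1}-(\theta^\varepsilon_n)'X_{n+1}]X_{n+1},\qquad \theta_0^\varepsilon=\theta_*. \tag{1.1}$$

When the gain is small and the data average suitably, the first $T/\varepsilon$ iterates follow the solution of

$$\dot\theta^0(\tau)=\bar b-\bar R\theta^0(\tau),\qquad \theta^0(0)=\theta_*, \tag{1.2}$$

where $\bar b$ and $\bar R$ are the long-run means of $a_nX_n$ and $X_nX_n'$. The fluctuations about this solution are described by the continuous process $\Theta^\varepsilon$ which is linear between multiples of $\varepsilon$ and satisfies

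$$\Theta^\varepsilon(k\varepsilon)=\varepsilon^{-1/2}\big(\theta^\varepsilon_k-\theta^0(k\varepsilon)\big),\qquad k=0,1,2,\ldots. \tag{1.3}$$

For sums of independent, identically distributed variables of finite variance, Strassen's functional law of the iterated logarithm (LIL) [16] identifies the almost sure accumulation points of the rescaled paths. Joslin and Heunis [8, Theorem 3.3] obtained the counterpart for (1.1). Under mixing and averaging conditions on the data, $\Theta^\varepsilon/\sqrt{2\log\log\varepsilon^{-1}}$ almost surely approaches an explicit compact set of functions on $[0,T]$ and accumulates at each of its points.

Their proof follows Chover [2] and Kouritzin and Heunis [10]. It establishes a polynomial Prohorov rate in a functional central limit theorem, using three nested levels of blocks and Gaussian approximation in growing dimension, and feeds this rate into a theorem of Kuelbs [12]. The algorithm is then compared with a linear system by moment bounds for double sums of mixing processes. We know of no other proof under the conditions of [8].

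Kifer [9, Theorem 2.7] proves a related LIL for nonlinear averaging problems of product form, with stationary bounded noise, by strong approximation with Brownian motion. Strong approximations also exist for certain nonstationary sequences (see [4] for real-valued functions of independent, identically distributed inputs), but these are substantial theorems in their own right.

Our purpose is to prove the theorem of [8] without this machinery. Three observations make it possible.

1. For every gain, the noise in (1.1) is a linear function of one matrix-valued partial sum process. Conditioning each block sum on the $\sigma$-algebra of its own block replaces this process, once and for all, by a sum of independent terms. No gaps between blocks are needed.
2. A single scalar LIL for weighted sums of these terms gives both the compactness of the rescaled paths and their limit set.
3. Given compactness, the passage from the noise to the algorithm is deterministic. The only further input is the strong law of large numbers for $X_nX_n'$.

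The devices we combine are known. Approximation by conditional expectations goes back at least to Ibragimov [7] and is used term by term in [8]. Polynomially growing blocks appear in Philipp and Stout [15], and the martingale decomposition in section 6 is that of McLeish [13]. Deducing a scalar LIL from a normal approximation with a rate is the method of Petrov [14]. Recovering a cluster set from linear functionals is an idea of Finkelstein [3] and Kuelbs [12]. The maps $G$ and $\Lambda$ of section 3 have counterparts in [9], and $G$ appears in [8]. For decreasing gains, almost sure results are transferred from partial sums to linear algorithms in [1, 11]. No theorem from these works is assumed below.

Section 2 lists the conditions. Section 3 states the main result and reduces it to a probabilistic theorem and a deterministic one, which are proved in sections 4 and 5. Two lemmas are proved in section 6, and section 7 records the classical inequalities that we use.

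## 2. Conditions.

*Notation* 2.1. A prime denotes transposition. For vectors and matrices, $\langle F,Z\rangle=\operatorname{tr}(F'Z)$ and $|Z|=\langle Z,Z\rangle^{1/2}$. For random ones, $\|Z\|_p=(E|Z|^p)^{1/p}$. The letter $C$ denotes a nonrandom constant, independent of $\varepsilon$ and of running indices, whose value may change from line to line.

On $(\Omega,\mathcal F,P)$ let $\{\mathcal F_n\}_{n\ge1}$ be increasing and $\{\mathcal F_n^+\}_{n\ge1}$ decreasing $\sigma$-algebras, with $\mathcal F_n$ independent of $\mathcal F_n^+$ for each $n$. For $n\le0$ take $\mathcal F_n$ trivial and $\mathcal F_n^+=\mathcal F$. Write $\mathcal F_m^n=\mathcal F_n\cap\mathcal F_m^+$.

The following definition is the variant of Gerencsér's L-mixing [5] used in [8].

**DEFINITION 2.2.** *An $\{\mathcal F_n\}$-adapted process $\{z_n\}_{n\ge1}$ is geometrically L-mixing if there are $\lambda\in(0,1)$ and constants $C_p$ such that, for all $p\in[1,\infty)$ and $m\ge1$,*
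$$\sup_n\|z_n\|_p<\infty,\qquad \sup_{n>m}\|z_n-E[z_n\mid\mathcal F_{n-m}^n]\|_p\le C_p\lambda^m .$$

Put $b_n=a_nX_n$, $R_n=X_nX_n'$ and $\tilde H_n(\theta)=(b_n-Eb_n)-(R_n-ER_n)\theta$. We label the conditions as in [8].

**(C1)** Both $\{a_n\}$ and $\{X_n\}$ are geometrically L-mixing.

**(C2)** As $N\to\infty$, the averages of $Eb_n$ and $ER_n$ over $n_0\le n\le n_0+N$ converge to $\bar b$ and $\bar R$, uniformly in $n_0\geq 1$.

**(C3a)** For each $T\in(0,\infty)$, as $\varepsilon\searrow0$,
$$\max_{0\le k\le1+\lfloor T/\varepsilon\rfloor}\Big|\sum_{j=0}^{k-1}\big[(Eb_{j+1}-\bar b)-(ER_{j+1}-\bar R)\theta^0(j\varepsilon)\big]\Big|=O(1).$$

**(C4)** There are symmetric positive definite matrices $A(\theta)$ such that, for all $\theta\in\Re^d$ and $N,n_0\ge1$,
$$\Big|\operatorname{cov}\Big(\sum_{n=n_0}^{n_0+N}\tilde H_n(\theta)\Big)-(N+1)A(\theta)\Big|\le C(1+|\theta|^2).$$

*Remark* 2.3. A further condition (C3b), on weighted sums of $ER_n-\bar R$, is imposed in [8]. We do not need it. Note also that (C4) makes $A(\cdot)$ a locally uniform limit of quadratic polynomials, so $A(\cdot)$ is continuous.

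*Remark* 2.4. Define the $d\times(d+1)$ matrices $Y_n$ and the smooth nonrandom function $u$ by
$$Y_n=\big[\,b_n-Eb_n,\ \ -(R_n-ER_n)\,\big],\qquad u(\tau)=\begin{bmatrix}1\\ \theta^0(\tau)\end{bmatrix}.$$
Then $\{Y_n\}$ is adapted and centered, and $\tilde H_n(\theta^0(\tau))=Y_nu(\tau)$. Put
$$\gamma(0)=\sup_n\|Y_n\|_3,\qquad \gamma(m)=\sup_n\|Y_n-E[Y_n\mid\mathcal F^n_{n-m}]\|_3\quad(m\ge1).$$
Condition (C1) implies
$$\sum_{m\ge0}\gamma(m)<\infty. \tag{2.1}$$
To see this, note that conditional expectation is a contraction, so
$$\|z-E[z\mid\mathcal G]\|_3\le2\|z-z_1\|_3\quad\text{whenever $z_1$ is $\mathcal G$-measurable.} \tag{2.2}$$
Each entry $z$ of $b_n$ or $R_n$ is a product of two coordinates of $(a_n,X_n)$. Take $\mathcal G=\mathcal F^n_{n-m}$, and let $z_1$ be the product of the conditional expectations of the two factors. Hölder's inequality and Definition 2.2 with $p=6$ give $\gamma(m)\le C\lambda^m$.

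## 3. The main result.

*Notation* 3.1. Fix $T\in(0,\infty)$. Spaces of continuous vector- or matrix-valued functions on $[0,T]$ carry the supremum norm $\|\cdot\|_C$. The set $AC_0$ consists of the absolutely continuous $\phi:[0,T]\to\Re^d$ with $\phi(0)=0$. We put $L_\varepsilon=\sqrt{2\log\log\varepsilon^{-1}}$ and consider only $\varepsilon<e^{-1}$.

For a family $\{x^\varepsilon\}$ of continuous functions, $\operatorname{acc}\{x^\varepsilon\}$ is the set of its uniform limits along sequences $\varepsilon_i\to0$. Call the family *asymptotically compact* if every sequence $\varepsilon_i\to0$ has a subsequence along which $x^\varepsilon$ converges uniformly. In that case $\operatorname{acc}\{x^\varepsilon\}$ is nonempty and compact, and the distance from $x^\varepsilon$ to it tends to zero.

**THEOREM 3.2.** *Assume* (C1), (C2), (C3a) *and* (C4). *Then*
$$K=\Big\{\phi\in AC_0:\ \int_0^T(\dot\phi+\bar R\phi)'A^{-1}(\theta^0)(\dot\phi+\bar R\phi)\,d\tau\le1\Big\}$$
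*is compact, and almost surely*
$$\lim_{\varepsilon\searrow0}\ \inf_{\phi\in K}\|\Theta^\varepsilon/L_\varepsilon-\phi\|_C=0\qquad\text{and}\qquad\operatorname{acc}\{\Theta^\varepsilon/L_\varepsilon\}=K .$$

*Remark* 3.3. In [8, (3.2)] the integral carries a factor $\frac12$, so the set printed there is $\sqrt2K$. By Theorem 3.2, that set goes with the normalization $\sqrt{\log\log\varepsilon^{-1}}$ rather than with $L_\varepsilon$. The same slip occurs in the statement of Strassen's theorem in [8, (1.7)].

The need for the correction can be checked independently. Take $d=1$, $X_n=1$, $\theta_*=0$, $T=0.1$, and independent standard normal $a_n$. All the conditions of [8] hold, with $\bar R=A=1$ and $\theta^0=0$. Summing (1.1) gives
$$(1-T)\|\Theta^\varepsilon\|_C\le\varepsilon^{1/2}\max_{k\le1+T/\varepsilon}|a_1+\cdots+a_k|.$$
By the classical LIL, $\limsup\|\Theta^\varepsilon\|_C/L_\varepsilon\le\sqrt T/(1-T)<0.36$ almost surely. But $\phi(\tau)=\sqrt{2/T}\,(1-e^{-\tau})$ belongs to $\sqrt2K$ and has $\phi(T)>0.42$, so it is not an accumulation point.

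*Remark* 3.4. We shall show that $\Theta^\varepsilon/L_\varepsilon$ behaves like a fixed continuous image of the rescaled partial sums of $\{Y_n\}$. Let $S(t)$, $t\ge0$, be the linear interpolation of $S(n)=Y_1+\cdots+Y_n$, with $S(0)=0$, and put
$$s^\varepsilon(\tau)=\varepsilon^{1/2}S(\tau/\varepsilon)/L_\varepsilon .$$
For a continuous matrix-valued function $s$ with $s(0)=0$, define the integral of $u$ against $ds$ by parts:
$$(\Lambda s)(\tau)=s(\tau)u(\tau)-\int_0^\tau s(t)\dot u(t)\,dt .$$
For a continuous $\Re^d$-valued function $w$, let $Gw$ be the unique continuous solution $v$ of
$$v(\tau)+\int_0^\tau\bar Rv(t)\,dt=w(\tau). \tag{3.1}$$
Both $\Lambda$ and $G$ are linear and continuous in the supremum norm.

**THEOREM 3.5** (proved in section 4). *Under the conditions of Theorem* 3.2, *almost surely $\{s^\varepsilon\}$ is asymptotically compact and*
$$\Lambda(\operatorname{acc}\{s^\varepsilon\})=K_0:=\Big\{w\in AC_0:\ \int_0^T\dot w'A^{-1}(\theta^0)\dot w\,d\tau\le1\Big\}.$$

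**THEOREM 3.6** (proved in section 5). *Assume* (C2) *and* (C3a), *and fix a sample point at which $S(n)/n\to0$. If $s^\varepsilon\to s$ uniformly along a sequence $\varepsilon_i\to0$, then $\Theta^\varepsilon/L_\varepsilon\to G\Lambda s$ uniformly along the same sequence.*

*Proof of Theorem* 3.2. Fix a sample point at which the conclusions of Theorem 3.5 hold. The values $s^{T/n}(T)$ are bounded for large $n$, so $S(n)/n\to0$. By Theorem 3.6, the family $\{\Theta^\varepsilon/L_\varepsilon\}$ is asymptotically compact, with accumulation set $G\Lambda(\operatorname{acc}\{s^\varepsilon\})=G(K_0)$. By (3.1), $\phi=Gw$ lies in $AC_0$ exactly when $w$ does, and then $\dot w=\dot\phi+\bar R\phi$. Hence $G(K_0)=K$. The remaining assertions follow from Notation 3.1. $\square$

## 4. Proof of Theorem 3.5.

Cut the time axis at the cubes, and for $k\ge1$ put
$$B_k=S(k^3)-S((k-1)^3),\qquad Z_k=E\big[B_k\mid\mathcal F_{(k-1)^3}^{k^3}\big].$$
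These matrices do not depend on $\varepsilon$.

**LEMMA 4.1** (proved in section 6). *Assume* (C1). *The $Z_k$ are independent and centered, with $\|Z_k\|_3\le Ck$ and $\|B_k-Z_k\|_3\le C$. Almost surely,*
$$\lim_{\varepsilon\searrow0}\ \sup_{0\le\tau\le T}\Big|s^\varepsilon(\tau)-\frac{\varepsilon^{1/2}}{L_\varepsilon}\sum_{\varepsilon k^3\le\tau}Z_k\Big|=0. \tag{4.1}$$

For a bounded nonrandom function $F:[0,T]\to\Re^{d\times(d+1)}$, define
$$V^\varepsilon(\tau)=\varepsilon^{1/2}\sum_{\varepsilon k^3\le\tau}\langle F(\varepsilon k^3),Z_k\rangle,\qquad\sigma_\varepsilon=\|V^\varepsilon(T)\|_2 .$$

**LEMMA 4.2** (proved in section 6). *Assume* (C1). *Fix $F$ and $q\in(0,1)$, and take all limits along $\varepsilon=q^r$, $r\to\infty$.*

(a) *Almost surely, $\limsup\max_{\tau\le T}|V^\varepsilon(\tau)|/L_\varepsilon\le\limsup\sigma_\varepsilon$.*

(b) *If $F$ vanishes on $[0,qT]$ and $\liminf\sigma_\varepsilon>0$, then almost surely $\limsup V^\varepsilon(T)/L_\varepsilon\ge\liminf\sigma_\varepsilon$.*

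We use Lemma 4.2 first with indicator weights and then with smooth ones.

*Step* 1: *Compactness.* Let one entry of $F$ be the indicator of $(\alpha,\beta]\subset[0,T]$, and let the other entries vanish. By Lemma 4.1,
$$\limsup_{\varepsilon\searrow0}\sigma_\varepsilon^2\le C\lim_{\varepsilon\searrow0}\ \varepsilon\!\!\sum_{\alpha<\varepsilon k^3\le\beta}\!\!k^2\le C(\beta-\alpha),$$
with $C$ independent of $\alpha$ and $\beta$. Apply Lemma 4.2(a) to each entry and use (4.1). Almost surely, for all rational $q\in(0,1)$ and all $\alpha<\beta$ in $[0,T]$ that are rational multiples of $T$,
$$\limsup_{r\to\infty}\ \max_{\alpha\le\tau\le\beta}|s^{q^r}(\tau)-s^{q^r}(\alpha)|\le C\sqrt{\beta-\alpha}.$$
Each $s^{q^r}$ is continuous and vanishes at $0$. The sequence $\{s^{q^r}\}_r$ is therefore equicontinuous, and it is relatively compact by the Arzelà–Ascoli theorem. Let $\Gamma_q$ be its set of accumulation points.

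For an arbitrary small $\varepsilon$, choose $r$ so that $\rho=q^r/\varepsilon\in(q,1]$. By the definition of $s^\varepsilon$,
$$s^\varepsilon(\tau)=\frac{L_{q^r}}{L_\varepsilon}\,\rho^{-1/2}\,s^{q^r}(\rho\tau), \tag{4.2}$$
and $L_{q^r}/L_\varepsilon\to1$. Every sequence $\varepsilon_i\to0$ has a subsequence along which both $\rho$ and $s^{q^r}$ converge. Hence $\{s^\varepsilon\}$ is asymptotically compact, and $\Gamma=\operatorname{acc}\{s^\varepsilon\}$ is compact.

Moreover, for each rational $q$, (4.2) represents every $s\in\Gamma$ as $s(\tau)=\rho^{-1/2}s_q(\rho\tau)$, with $\rho\in[q,1]$ and $s_q\in\Gamma_q\subset\Gamma$. Since $\Gamma$ is bounded and equicontinuous, $\|s-s_q\|_C\to0$ as $q\nearrow1$. Thus
$$\bigcup_{q\text{ rational}}\Gamma_q\quad\text{is dense in }\Gamma. \tag{4.3}$$

*Step* 2: *Linear functionals.* Let $\mathcal H$ be $L^2([0,T];\Re^d)$ with the inner product
$$(f,h)_{\mathcal H}=\int_0^Tf'A(\theta^0)h\,d\tau .$$
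Its norm is equivalent to the usual one, because $A(\theta^0(\cdot))$ is continuous and positive definite. Let $\mathcal D$ be the dense subspace of $C^1$ functions with compact support in $(0,T)$. For $f\in\mathcal D$ and continuous $w$, put $\ell_f(w)=-\int_0^T\dot f'w\,d\tau$. We claim that almost surely
$$\max_{w\in\Lambda\Gamma}\ell_f(w)=\|f\|_{\mathcal H}\qquad\forall f\in\mathcal D. \tag{4.4}$$

Fix $f\ne0$ in $\mathcal D$ and take $F=fu'$, so that $\langle F,Z\rangle=f'Zu$. An integration by parts, followed by (4.1) and $F(T)=0$, gives almost surely
$$\ell_f(\Lambda s^\varepsilon)=-\int_0^T(\dot f's^\varepsilon u+f's^\varepsilon\dot u)\,d\tau=-\int_0^T\langle\dot F,s^\varepsilon\rangle\,d\tau=\frac{V^\varepsilon(T)}{L_\varepsilon}+o(1). \tag{4.5}$$

Next we compute $\sigma_\varepsilon$. The variable $f'Z_ku$ is a conditional expectation of $f'B_ku$. So Pythagoras' theorem, (C4) and $\|B_k-Z_k\|_3\le C$ give
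$$E(f'Z_ku)^2=E(f'B_ku)^2-E\big(f'(B_k-Z_k)u\big)^2=\big(k^3-(k-1)^3\big)f'A(\theta^0)f+O(1),$$
uniformly in $k$ and in the argument $\tau\in[0,T]$. Evaluate at $\tau=\varepsilon k^3$, multiply by $\varepsilon$, and sum over $k\le(T/\varepsilon)^{1/3}$. By independence the left side sums to $\sigma_\varepsilon^2$. The right side gives a Riemann sum for $\|f\|^2_{\mathcal H}$ of mesh $O(\varepsilon^{1/3})$, plus an error $O(\varepsilon^{2/3})$. Hence $\sigma_\varepsilon\to\|f\|_{\mathcal H}$.

By (4.5) and Lemma 4.2(a), almost surely $\ell_f(\Lambda s)\le\|f\|_{\mathcal H}$ on every $\Gamma_q$ with $q$ rational, and hence on $\Gamma$ by (4.3). For small $q$ the function $F$ vanishes on $[0,qT]$, so Lemma 4.2(b) and asymptotic compactness show that the bound is attained.

This proves the equality in (4.4) almost surely for each fixed $f$, and thus simultaneously on a countable subset of $\mathcal D$ that is dense in the $C^1$ norm. Both sides are continuous in that norm, since $\Lambda\Gamma$ is bounded. The claim follows.

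*Step* 3: *The limit set.* Fix a sample point at which Step 1 and (4.4) hold. Define the continuous linear map $J$ from $\mathcal H$ to continuous functions by $(Jh)(\tau)=\int_0^\tau A(\theta^0)h\,dt$. Then
$$K_0=\{Jh:\|h\|_{\mathcal H}\le1\},\qquad \ell_f(Jh)=(f,h)_{\mathcal H}.$$

Let $w\in\Lambda\Gamma$. By (4.4) applied to $\pm f$, we have $|\ell_f(w)|\le\|f\|_{\mathcal H}$ on $\mathcal D$. The Riesz representation theorem gives $h$ with $\|h\|_{\mathcal H}\le1$ and $\ell_f(w-Jh)=0$ for all $f\in\mathcal D$. Thus $w-Jh$ has weak derivative zero, and it vanishes at $0$. So $w=Jh$, which proves $\Lambda\Gamma\subset K_0$.

Conversely, let $f\in\mathcal D$ with $\|f\|_{\mathcal H}=1$. A maximizer in (4.4) has the form $Jh$ with $\|h\|_{\mathcal H}\le1$ and $(f,h)_{\mathcal H}=1$. This forces $h=f$, so $Jf\in\Lambda\Gamma$. Since $\Lambda\Gamma$ is closed and $\mathcal D$ is dense, $\Lambda\Gamma$ contains $Jh$ for every unit vector $h\in\mathcal H$.

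Finally let $\|h\|_{\mathcal H}<1$, and choose an orthonormal sequence $\{e_i\}$ orthogonal to $h$. The functions $Je_i$ tend to zero pointwise by Bessel's inequality and are equicontinuous by the Cauchy–Schwarz inequality, so $\|Je_i\|_C\to0$. The vectors $h_i=h+(1-\|h\|_{\mathcal H}^2)^{1/2}e_i$ have norm one, and therefore $Jh=\lim Jh_i\in\Lambda\Gamma$. Hence $\Lambda\Gamma=K_0$. $\square$

## 5. Proof of Theorem 3.6.

All limits in this section are taken along the given sequence and are uniform in $\tau\in[0,T]$. Write
$$v^\varepsilon=\Theta^\varepsilon/L_\varepsilon,\qquad v=G\Lambda s,\qquad\underline t=\varepsilon\lfloor t/\varepsilon\rfloor,\qquad R^\varepsilon(t)=R_{\lfloor t/\varepsilon\rfloor+1}.$$
We show that $v^\varepsilon$ and $v$ satisfy the same linear equation up to $o(1)$.

For $t=j\varepsilon\le T$, equations (1.1)–(1.3) and Taylor's formula for $\theta^0$ give
$$\begin{aligned}\Theta^\varepsilon(t+\varepsilon)-\Theta^\varepsilon(t)+\varepsilon R_{j+1}\Theta^\varepsilon(t)&=\varepsilon^{1/2}Y_{j+1}u(t)\\&\quad+\varepsilon^{1/2}\big[(Eb_{j+1}-\bar b)-(ER_{j+1}-\bar R)\theta^0(t)\big]+O(\varepsilon^{3/2}).\end{aligned}$$
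By (C3a), the partial sums over $j$ of the second line are $O(\varepsilon^{1/2})$. Summing, interpolating linearly and dividing by $L_\varepsilon$, we get
$$v^\varepsilon(\tau)+\int_0^\tau R^\varepsilon(t)v^\varepsilon(\underline t)\,dt=\int_0^\tau\dot s^\varepsilon(t)u(\underline t)\,dt+o(1).$$
By summation by parts, the integral on the right equals
$$s^\varepsilon(\tau)u(\underline\tau)-\int_0^{\underline\tau}s^\varepsilon(\underline t+\varepsilon)\dot u(t)\,dt .$$
This tends to $(\Lambda s)(\tau)$, because $s^\varepsilon\to s$ and $s$ is uniformly continuous. Hence
$$v^\varepsilon(\tau)+\int_0^\tau R^\varepsilon(t)v^\varepsilon(\underline t)\,dt=(\Lambda s)(\tau)+o(1). \tag{5.1}$$

From $S(n)/n\to0$ and (C2) we have $n^{-1}\sum_{j\le n}R_j\to\bar R$. Since $|R_j|=|X_j|^2=\operatorname{tr}R_j$, it follows that
$$\int_0^\tau R^\varepsilon(t)\,dt\to\tau\bar R,\qquad\int_0^T|R^\varepsilon(t)|\,dt=O(1). \tag{5.2}$$
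The first relation gives $\int_0^\tau R^\varepsilon g\,dt\to\int_0^\tau\bar Rg\,dt$ for every step function $g$. The second extends this to $g=v$ by uniform approximation, and also allows $v(t)$ to be replaced by $v(\underline t)$ on the left. With (3.1) this yields
$$v(\tau)+\int_0^\tau R^\varepsilon(t)v(\underline t)\,dt=(\Lambda s)(\tau)+o(1). \tag{5.3}$$

Subtract (5.3) from (5.1). The function $\Delta^\varepsilon(\tau)=\max_{t\le\tau}|v^\varepsilon(t)-v(t)|$ then satisfies
$$\Delta^\varepsilon(\tau)\le o(1)+\int_0^\tau|R^\varepsilon(t)|\,\Delta^\varepsilon(t)\,dt.$$
Gronwall's inequality and (5.2) give $\Delta^\varepsilon(T)\to0$. $\square$

## 6. Proofs of technical lemmas.

*Proof of Lemma* 4.1. The $Z_k$ are centered because the $Y_n$ are. They are independent because $Z_1,\ldots,Z_{k-1}$ are $\mathcal F_{(k-1)^3}$-measurable, while $Z_k$ is $\mathcal F^+_{(k-1)^3}$-measurable.

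If $n=(k-1)^3+m$ lies in the $k$th block, then $\mathcal F^n_{n-m}\subset\mathcal F^{k^3}_{(k-1)^3}$. Applying (2.2) to each term $Y_n$ of $B_k$, and then (2.1), we get
$$\|B_k-Z_k\|_3\le2\sum_{m\ge1}\gamma(m)\le C. \tag{6.1}$$

For $m\ge1$, the matrix $E[Y_n\mid\mathcal F^n_{n-m}]$ is centered and independent of $\mathcal F_{n-m}$. Subtracting it from $Y_n$ before conditioning shows that $\|E[Y_n\mid\mathcal F_{n-m}]\|_3\le\gamma(m)$, and this bound is trivial for $m=0$. Now write $Y_n$ as the finite telescoping sum
$$Y_n=\sum_{m\ge0}D_{n,m},\qquad D_{n,m}=E[Y_n\mid\mathcal F_{n-m}]-E[Y_n\mid\mathcal F_{n-m-1}].$$
For fixed $m$, the $D_{n,m}$ are martingale differences with $\|D_{n,m}\|_3\le2\gamma(m)$. The $k$th block has at most $3k^2$ terms. Apply Theorem 7.1 entrywise on this block and sum over $m$ to obtain
$$\|M_k\|_3\le Ck,\qquad\text{where }M_k=\max_{(k-1)^3\le t\le k^3}|S(t)-S((k-1)^3)|. \tag{6.2}$$
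In particular, $\|Z_k\|_3\le\|B_k\|_3\le Ck$.

By (6.1) and (6.2), the two series
$$\sum_kk^{-3/2}|B_k-Z_k|\qquad\text{and}\qquad\sum_k(k^{-3/2}M_k)^3$$
have finite expectation, and so converge almost surely. Apply Kronecker's lemma to the first, and note that the terms of the second tend to zero. For $k^3\le t<(k+1)^3$ this gives
$$\Big|S(t)-\sum_{i\le k}Z_i\Big|\le\sum_{i\le k}|B_i-Z_i|+M_{k+1}=o(k^{3/2})=o(t^{1/2})\quad\text{a.s.}$$
The supremum of the left side over $t\le T/\varepsilon$ is therefore $o(\varepsilon^{-1/2})$, which implies (4.1). $\square$

*Proof of Lemma* 4.2. By Lemma 4.1, the summands of $V^\varepsilon(T)$ are independent and centered, and $\sigma_\varepsilon$ is bounded. The sum of their third absolute moments is at most
$$C\varepsilon^{3/2}\sum_{k\le(T/\varepsilon)^{1/3}}k^3\le C\varepsilon^{1/6}=Cq^{r/6},$$
which is summable in $r$. Let $\zeta$ be standard normal. Since $L_\varepsilon^2=2\log r+O(1)$, for fixed $c>0$ and real $y$ we have
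$$P[\zeta>cL_\varepsilon+y]=r^{-c^2+o(1)}. \tag{6.3}$$

(a) Fix $\sigma>\limsup\sigma_\varepsilon$ and $c>1$. For large $r$, Lemma 7.2 gives
$$P\Big[\max_{\tau\le T}V^\varepsilon(\tau)>c\sigma L_\varepsilon\Big]\le2P[\sigma\zeta>c\sigma L_\varepsilon-2\sigma-1]+Cq^{r/6}.$$
This is summable by (6.3), and the same bound holds for $-V^\varepsilon$. Apply the first Borel–Cantelli lemma, and let $c\sigma$ decrease to $\limsup\sigma_\varepsilon$ along a sequence.

(b) Fix $0<\sigma<\liminf\sigma_\varepsilon$ and $0<c<1$. For large $r$, Lemma 7.2(ii) gives
$$P[V^\varepsilon(T)>c\sigma L_\varepsilon]\ge P[\sigma\zeta>c\sigma L_\varepsilon+1]-Cq^{r/6}.$$
By (6.3), these probabilities have infinite sum. Since $F$ vanishes on $[0,qT]$, the variable $V^{q^r}(T)$ involves only those $Z_k$ with $Tq^{1-r}<k^3\le Tq^{-r}$. These ranges are disjoint, so the events are independent. Apply the second Borel–Cantelli lemma, and let $c\sigma$ increase to $\liminf\sigma_\varepsilon$ along a sequence. $\square$

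## 7. Useful results.

The first inequality below combines those of Doob and Burkholder [6, Theorems 2.2 and 2.10]. The second is Minkowski's.

**THEOREM 7.1.** *There is an absolute constant $C$ such that, for real martingale differences $D_1,\ldots,D_N$ in $L^3$,*
$$\Big\|\max_{k\le N}|D_1+\cdots+D_k|\Big\|_3\le C\Big\|\sum_{k\le N}D_k^2\Big\|_{3/2}^{1/2}\le C\sqrt N\max_{k\le N}\|D_k\|_3 .$$

The last two facts are a maximal inequality of Kolmogorov–Lévy type and Lindeberg's replacement bound. We include their usual short proofs.

**LEMMA 7.2.** *Let $\eta_1,\ldots,\eta_N$ be independent centered real variables with $\mu=\sum E|\eta_k|^3<\infty$. Put $U_k=\eta_1+\cdots+\eta_k$, $U_0=0$ and $\sigma=\|U_N\|_2$, and let $\zeta$ be standard normal. There is an absolute constant $C$ such that, for all real $x$,*

(i) $P[\max_kU_k>x]\le2P[U_N>x-2\sigma]$;

(ii) $P[\sigma\zeta>x+1]-C\mu\le P[U_N>x]\le P[\sigma\zeta>x-1]+C\mu$.

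*Proof.* (i) The event that $k$ is the first index with $U_k>x$ is independent of $U_N-U_k$. By Chebyshev's inequality, $P[U_N-U_k\ge-2\sigma]\ge\frac12$. Intersect the two events and sum over $k$.

(ii) Fix a smooth $g:\Re\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In $Eg(U_N-y)$, replace the $\eta_k$ one at a time by independent centered normal variables with the same variances. In the Taylor expansion for the $k$th replacement, the terms of order at most two have equal expectations. The remainders contribute at most $C(E|\eta_k|^3+\|\eta_k\|_2^3)\le CE|\eta_k|^3$. Hence $|Eg(U_N-y)-Eg(\sigma\zeta-y)|\le C\mu$ for all $y$. Take $y=x$ and $y=x-1$. $\square$

## REFERENCES

[1] E. Berger, *An almost sure invariance principle for stochastic approximation procedures in linear filtering theory*, Ann. Appl. Probab., 7 (1997), pp. 444–459.

[2] J. Chover, *On Strassen's version of the log log law*, Z. Wahrscheinlichkeitstheorie und Verw. Gebiete, 8 (1967), pp. 83–90.

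[3] H. Finkelstein, *The law of the iterated logarithm for empirical distributions*, Ann. Math. Statist., 42 (1971), pp. 607–615.

[4] M. Ge and Y. Liu, *Time-uniform dependent central limit theory*, arXiv:2610.29288, 2026.

[5] L. Gerencsér, *On a class of mixing processes*, Stochastics Stochastics Rep., 26 (1989), pp. 165–191.

[6] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, New York, 1980.

[7] I. A. Ibragimov, *Some limit theorems for stationary processes*, Theory Probab. Appl., 7 (1962), pp. 349–382.

[8] J. A. Joslin and A. J. Heunis, *Law of the iterated logarithm for a constant-gain linear stochastic gradient algorithm*, SIAM J. Control Optim., 39 (2000), pp. 533–570.

[9] Y. Kifer, *Some strong limit theorems in averaging*, arXiv:2209.10364, version of November 2022.

[10] M. A. Kouritzin and A. J. Heunis, *A law of the iterated logarithm for stochastic processes defined by differential equations with a small parameter*, Ann. Probab., 22 (1994), pp. 659–679.

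[11] M. A. Kouritzin and S. Sadeghi, *Convergence rates and decoupling in linear stochastic approximation algorithms*, arXiv:1501.02414, 2015.

[12] J. Kuelbs, *A strong convergence theorem for Banach space valued random variables*, Ann. Probab., 4 (1976), pp. 744–771.

[13] D. L. McLeish, *A maximal inequality and dependent strong laws*, Ann. Probab., 3 (1975), pp. 829–839.

[14] V. V. Petrov, *On a relation between an estimate of the remainder in the central limit theorem and the law of the iterated logarithm*, Theory Probab. Appl., 11 (1966), pp. 454–458.

[15] W. Philipp and W. Stout, *Almost Sure Invariance Principles for Partial Sums of Weakly Dependent Random Variables*, Mem. Amer. Math. Soc., no. 161, 1975.

[16] V. Strassen, *An invariance principle for the law of the iterated logarithm*, Z. Wahrscheinlichkeitstheorie und Verw. Gebiete, 3 (1964), pp. 211–226.
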